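# Minimax regret of time-varying bilevel problems: the role of the follower's constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with a known objective must often learn, from noisy observations, the response of a follower whose own objective drifts. Mauduit, Berthier and Simonetto (2026) state a regret bound for this problem when the follower minimizes a strongly convex function of Sobolev order $\nu+d/2+1$. Here $d$ and $m$ denote the dimensions of the leader's and follower's decisions. Their bound requires $\nu>d(d+1)/2$ and polynomially many additional queries.

Under the same regularity assumptions, we obtain sublinear dynamic regret for every $\nu>0$ and every sublinear variation, without additional queries or knowledge of the variation. For $\nu>m/2+1$, we determine the minimax exponents jointly in the horizon, the variation and the query budget. They are governed by an effective smoothness, which equals $\nu-m/2$ when the follower's constraints are inactive, $\min\{\nu-m/2,2\}$ for polytopes and smooth feasible sets, and $1$ for the worst convex sets when $m\ge2d+4$. Our lower bounds show that the earlier rate needs an extra hypothesis. Under that hypothesis, we improve it by a polynomial factor.

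## 1 Introduction

A provider who sets prices sees how much its clients consume, but not the problem they solve. That problem changes over time, and it has constraints: consumption cannot be negative or exceed a capacity. We study how these two features determine the cost of learning good prices.

**Bayesian optimization under time variation.** For a fixed reward in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel, the worst-case regret is at least of order $T^{(\nu+d)/(2\nu+d)}$ [3]. Iwazaki and Takeno [4] give near-matching bounds under a known variation budget, a model due to Besbes et al. [5]. Unknown drift is treated in [6] for kernels and in [7, 8] for Lipschitz rewards. Additional queries are studied in [2]. All these works assume regularity of the reward itself.

**Bilevel Bayesian optimization.** Sessa et al. [9] learn a response lying in an RKHS, and BILBO [10] handles time-invariant problems from observed objective values. The closest work is that of Mauduit, Berthier and Simonetto [1]. Their main result, Theorem 3.7, states that **W-SparQ-BL** has regret
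$$
\mathcal O\Big(m\sqrt{T^{1+\tilde\alpha}\gamma_T\big(\gamma_{Q_T}+\log\tfrac1\delta\big)}\Big),\qquad \gamma_T=T^{\frac{d(d+1)}{2\nu+d(d+1)}},\quad Q_T=T^{\frac{2d}{2\nu-d}}. \tag{1}
$$
The algorithm makes up to $Q_T$ additional queries per window, and $0<\tilde\alpha<\frac{2\nu-d(d+1)}{4\nu+2d(d+1)}$.

**Active constraints.** The proof of (1) relies on the claim that the response lies in the Matérn-$\nu$ RKHS [1, Propositions 3.2 and 3.5]. This can fail. The minimizer of $(y-\epsilon+|x|^2)^2$ over $y\in[0,1]$ is $(\epsilon-|x|^2)_+$, which is not differentiable. Such flat regions are known to make parametric bandits and Stackelberg games hard [11, 12]. One could treat the response as merely Lipschitz, but we show that this loses a polynomial factor on polytopes and smooth sets.

**Contributions.**

- In Section 2, we give an algorithm, **ARE-BL**, that adapts to unknown drift for any class of responses whose estimates can be refined from few points.
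- In Section 3.1, we prove this property for argmin maps. The main step gives second-order rates for constrained responses, despite their kinks.
- In Sections 3.2 and 3.3, we derive regret bounds and matching lower bounds for every query budget.

Table 1 summarizes the results.

*Table 1: Effective smoothness $\beta$. With variation $V$ and no additional queries, the regret is $\tilde{\mathcal O}\big(T^{\frac{\beta+d}{2\beta+d}}+V^{\frac{\beta}{3\beta+d}}T^{\frac{2\beta+d}{3\beta+d}}\big)$. Integer values of $\nu-m/2$ may cost an arbitrarily small power.*

| Follower's constraints | Range | $\beta$ | Matching lower bound |
|---|---|---|---|
| Never active | $\nu>m/2+1$ | $\nu-m/2$ | for every feasible set |
| Polytope or smooth set | $\nu>m/2+1$ | $\min\{\nu-m/2,2\}$ | for every such set |
| Any convex body | $\nu>m/2+1$ | $1$ | for some body, if $m\ge2d+4$ |
| Any convex body | $\nu>0$ | $1/(m+2)$ | not claimed |

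## 2 Optimization against a time-varying response

### 2.1 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^m$ be convex bodies, that is, compact convex sets with nonempty interior. The reward $f$ is known and $L_f$-Lipschitz. We extend it to $\mathcal X\times\mathbb R^m$ by projecting onto $\mathcal Y$. We write $|\cdot|$ for the Euclidean norm and $\|u\|_S=\sup_{x\in S}|u(x)|$.

Unknown responses $u_1,\dots,u_T:\mathcal X\to\mathcal Y$, with $T\ge2$, are fixed in advance. At round $t$, the learner plays $x_t$ and observes $u_t(x_t)$ plus noise. It may then make additional noisy queries of $u_t$ at any points, up to $N$ over the whole horizon. Given the past, each noise coordinate is centered and $\sigma^2$-sub-Gaussian. The dynamic regret and the variation are
$$
R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f(x,u_t(x))-f(x_t,u_t(x_t))\Big),\qquad V_T=\sum_{t<T}\|u_{t+1}-u_t\|_{\mathcal X}.
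$$
Let $\Gamma(\epsilon)$ be the largest number of disjoint time intervals that each contain rounds $t,t'$ with $\|u_t-u_{t'}\|_{\mathcal X}>\epsilon$. It is at most $V_T/\epsilon$, and at most the number of changes of $u_t$.

Constants $c,C>0$ may depend on $\mathcal X,\mathcal Y,L_f,\sigma$ and the class of responses, but not on $T,N,V_T,\delta$. Set $\epsilon_k=2^{-k}\operatorname{diam}\mathcal Y$.

**Definition 2.1 (Refinable class).** A class $\mathcal U$ of maps $\mathcal X\to\mathcal Y$ with a common Hölder modulus is *$\beta$-refinable* if there are $C_{\mathcal U}\ge1$ and $a\in(0,1)$ with the following property. For every finite $S\subset\mathcal X$, every $\hat u:S\to\mathbb R^m$ and every $\epsilon\in(0,\epsilon_0]$, there are a design $Z\subset S$ with $|Z|\le C_{\mathcal U}\epsilon^{-d/\beta}$ and a rule $E:(\mathbb R^m)^Z\to(\mathbb R^m)^S$ such that, for all $u\in\mathcal U$ and all $w$,
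$$
\|u-\hat u\|_S\le\epsilon\ \text{ and }\ \|u-w\|_Z\le a\epsilon\quad\Longrightarrow\quad\|u-E[w]\|_S\le\epsilon/2 .
$$

The requirement $Z\subset S$ lets the learner explore using only actions that are already nearly optimal.

### 2.2 ARE-BL: audited refinement and elimination

The algorithm eliminates actions in phases and randomly rechecks its earlier measurements. Random rechecks come from the non-stationary bandit algorithms of [13, 14]. Here they compare averaged responses, since a noisy response gives a biased estimate of a nonlinear reward.

Put $D=d/\beta$, $\iota=\log(2T/\delta)$ and $r_k=\lceil C_0\iota\epsilon_k^{-2}\rceil$, where $C_0$ is a large constant. Let $n_k$ be the smallest power of two that is at least $\lceil C_{\mathcal U}\epsilon_k^{-D}\rceil r_k$. Thus $n_k\asymp\iota\epsilon_k^{-2-D}$.

A *sweep* of a design $Z_k$ plays each of its points $r_k$ times in succession and returns the average observation at each point. Let $S_{-1}\subset\mathcal X$ be a finite grid that contains a $1/T$-optimal action for every $u\in\mathcal U$.

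**Algorithm 1 (ARE-BL).** Start an *episode* with $\hat u_0$ equal to a constant in $\mathcal Y$. For $k=0,1,\dots$, run *phase* $k$:

1. Let $S_k$ consist of the $x\in S_{k-1}$ for which $f(x,\hat u_k(x))$ is within $2L_f\epsilon_k$ of its maximum over $S_{k-1}$. Take $(Z_k,E_k)$ from Definition 2.1 applied to $(S_k,\hat u_k,\epsilon_k)$.
2. Assign the next $(k+1)n_k$ rounds cyclically to *lanes* $0,\dots,k$. Lane $k$ sweeps $Z_k$ and returns $w_k$.
3. For each $j<k$, cut the phase into *level-$j$ windows* of $(k+1)n_j$ rounds. Mark each independently with probability $2^{j-k}$.
4. In a marked level-$j$ window, lane $j$ sweeps $Z_j$ and returns $w$. If $\|w-w_j\|_{Z_j}>a\epsilon_j/2$, start a new episode when the window ends.
5. In all unused rounds, play any point of $S_k$. At the end of the phase, set $\hat u_{k+1}=E_k[w_k]$.

If $N<T$, no additional query is made. If $N\ge T$, run Algorithm 1 on the additional queries alone, with $b=\lfloor N/T\rfloor$ steps per round and horizon $bT$. At round $t+1$, play a uniformly random one of the $b$ points queried at round $t$. The first action is arbitrary.

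### 2.3 Dynamic regret analysis

Define
$$
\Psi_\beta(T,V,N)=1+V+T\Big(\frac1{T+N}\Big)^{\frac{\beta}{2\beta+d}}+T\Big(\frac V{T+N}\Big)^{\frac{\beta}{3\beta+d}}.
$$

**Theorem 2.2.** *Let $0<\delta<1$, and let all $u_t$ belong to a known $\beta$-refinable class. Without additional queries, ARE-BL satisfies, with probability at least $1-\delta$,*
$$
R_T\le C\iota^3\inf_{\epsilon>0}\Big\{T\epsilon+\big(1+\Gamma(\epsilon)\big)\epsilon^{-1-d/\beta}\Big\}. \tag{2}
$$
*With any budget $N\ge0$, it satisfies, with probability at least $1-\delta$,*
$$
R_T\le C\log^3\!\big(2(T+N)/\delta\big)\,\Psi_\beta(T,V_T,N). \tag{3}
$$

The algorithm uses neither $\Gamma$ nor $V_T$. Appendix A contains all proofs.

## 3 Bilevel optimization with a constrained lower level

We now take $u_t(x)=\arg\min_{y\in\mathcal Y}g_t(x,y)$, under the conditions of [1, Assumption 3.4].

**Assumption 3.1.** Let $s=\nu+d/2$. Each $g_t$ is continuous and satisfies:

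- (A1) $g_t(x,\cdot)$ is $\mu$-strongly convex on $\mathcal Y$ for every $x\in\mathcal X$.
- (A2) $\|g_t\|_{H^{s+1}(\mathcal X\times\mathcal Y)}\le M$.

### 3.1 Regularity of the argmin map

Write $\kappa=\nu-m/2$. Call $\mathcal Y$ *regular* if it is defined by finitely many convex $C^3$ constraints $c_j\le0$, and either all $c_j$ are affine or the active gradients are linearly independent at every point of $\mathcal Y$. All polytopes and ellipsoids are regular.

**Proposition 3.2.** *The responses allowed by Assumption 3.1 form a $\beta$-refinable class in each of the following cases:*

- *(a) $\kappa>1$, the responses take values in the interior of $\mathcal Y$, and $\beta=\kappa$;*
- *(b) $\kappa>1$, $\mathcal Y$ is regular, and $\beta=\min\{\kappa,2\}$;*
- *(c) $\kappa>1$ and $\beta=1$;*
- *(d) $\nu>0$ and $\beta=1/(m+2)$;*
- *(e) $\nu>0$, the responses lie in a fixed ball of the Matérn-$\nu$ RKHS, and $\beta=\nu$.*

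*In (a) and (b), an integer $\kappa$ is to be replaced by any non-integer in $(1,\kappa)$. This costs nothing in (b) when $\kappa>2$.*

Case (b) is the main difficulty, because the response may have kinks at unknown locations. We group actions by their nearly active constraints. Within each group, we choose a design that is finer near the boundary of the group. Complementary slackness then forces the response to be almost affine at the scale of this design.

### 3.2 Regret for time-varying bilevel problems

Theorem 2.2 and Proposition 3.2 together give the upper bound.

**Theorem 3.3 (Regret of ARE-BL).** *Under Assumption 3.1, bounds (2) and (3) hold in each case of Proposition 3.2. In particular, for every $\nu>0$ and every convex body $\mathcal Y$, ARE-BL has sublinear regret with $N=0$ whenever $V_T=\mathcal O(T^{1-\omega})$ for some $\omega>0$. If $\mathcal Y$ is regular and $\nu>m/2+2$, then with $N=0$,*
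$$
R_T=\tilde{\mathcal O}\Big(T^{\frac{d+2}{d+4}}+V_T^{\frac2{d+6}}T^{\frac{d+4}{d+6}}\Big).
$$

Throughout, "sublinear variation" has the polynomial meaning used in this theorem.

**Remark (Comparison with W-SparQ-BL).** Case (e) is the hypothesis that the proof of (1) uses. That proof also invokes the drift model of [2]. There, fresh observations have constant noise, and the increments $u_{t'}(x)-u_t(x)$, $t'<t$, are centered, sub-Gaussian and independent for fixed $t$.

Let $X_t$ be a coordinate of $u_t(x)$ in this model. For $t\ge3$, independence at times $t$ and $t+1$ gives
$$
0=\operatorname{Cov}(X_1-X_t,X_2-X_t)=\operatorname{Var}(X_t-X_{t+1}).
$$
By continuity in $x$, $\Gamma\le2$ almost surely. Conditioning on the responses, (2) gives $R_T=\tilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$ for all $\nu>0$, with no additional queries. This is polynomially smaller than (1). When $\nu\ge m$, the bound from case (a) is also polynomially smaller than (1).

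### 3.3 Lower bounds

**Theorem 3.4.** *Let $\kappa>1$, let $M/\mu$ exceed a constant depending on $\mathcal X,\mathcal Y,\nu$, and let the noise be independent $\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$. Consider one of the following settings:*

- *(a) $\mathcal Y$ is any convex body, the responses are interior, and $\beta=\kappa$;*
- *(b) $\mathcal Y$ is any convex body and $\beta=\min\{\kappa,2\}$;*
- *(c) $m\ge2d+4$, $\mathcal Y$ is a suitable convex body depending only on $\mathcal X$ and $m$, and $\beta=1$.*

*There is a linear reward $f(x,y)=\langle e,y\rangle$, $|e|=1$, with the following property. For all $T$, $N$ and $0\le V\le T$, and every learner, some sequence satisfying Assumption 3.1 with $V_T\le V$ has*
$$
\mathbb E R_T\ge c\,\Psi_\beta(T,V,N).
$$
*In (c), and in (b) when $\kappa\ge2$, the $g_t$ can be polynomials of degree four with bounded coefficients.*

**Remark.** The exponents in Theorem 3.3 are therefore optimal in cases (a) and (b), and for the worst body in case (c). In these cases, $\mathcal O(T)$ additional queries cannot improve them. When constraints may be active, even analytic objectives do not allow $\beta>2$.

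It also follows that (1) cannot hold uniformly under Assumption 3.1 alone. Take $d=m=1$, $\nu=50$, $\tilde\alpha=0.05$ and $\delta=1/T$. Then (1) would give expected regret $\mathcal O(T^{0.54})$. Theorem 3.4(b) gives $\Omega(T^{0.59})$ on time-invariant problems, even with $Q_T$ additional queries in every round.

## 4 Conclusion

Time-varying bilevel problems can be learned without additional queries or prior knowledge of the drift. The optimal rate depends on the follower's feasible set as well as on the smoothness of its objective.

Two cases remain open: the optimal exponent for $\nu\le m/2+1$, and the worst convex body for $1<m<2d+4$. Our guarantees are statistical. We have not optimized constants or logarithms, and the grid has size exponential in $d$.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.2

**Step 1: Regret of one round.** A round $t$ of phase $k$ is *$j$-stale*, for $j<k$, if $\|u_t-w_j\|_{Z_j}>a\epsilon_j$.

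Suppose that $i\le k$ and that $t$ is not $j$-stale for any $j<i$. Induction with Definition 2.1 gives $\|u_t-\hat u_j\|_{S_{j-1}}\le\epsilon_j$ for all $j\le i$. Hence the best grid point for $u_t$ belongs to $S_i$, and every point of $S_i$ has regret at most $4L_f\epsilon_i+1/T$.

The sets $S_j$ are nested. Applying this observation at the first stale level, or at level $i$ if that comes first, shows that playing in $S_i$ at any round $t$ of phase $k$ has regret at most
$$
\frac1T+4L_f\Big(\epsilon_i+\sum_{j<k}\epsilon_j\mathbf 1\{t\text{ is }j\text{-stale}\}\Big). \tag{4}
$$
We call the expression in parentheses the *cost* of the round.

**Step 2: Good events.** Every phase that begins has $k\le C\iota$. A level-$j$ window contained in $[1,T]$ is *stable* if $\|u_t-u_{t'}\|_{\mathcal X}\le a\epsilon_j/4$ throughout it. It is *exposed* if it is stable and contains a $j$-stale round. With probability at least $1-\delta$, the following hold.

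1. Every average in a completed sweep of $Z_j$ has noise at most $a\epsilon_j/8$. Indeed, its rounds form an arithmetic progression, and a sub-Gaussian union bound covers all of the at most $T^3$ progressions.
2. Every phase $k$ has at most $2^{1+j-k}n_k/n_j+C\iota$ marked level-$j$ windows, by Chernoff's bound.
3. If a phase $k$ has at least $\lceil C\iota2^{k-j}\rceil$ exposed level-$j$ windows, one of the first $\lceil C\iota2^{k-j}\rceil$ is marked. Indeed, the responses are fixed in advance, so exposure is determined before the marks are drawn.

The last two statements use a union bound over at most $T$ phases and their levels.

A completed window that is exposed and marked has discrepancy greater than $(1-\frac14-\frac18)a\epsilon_j$, so it ends the episode. Conversely, an episode ended by a level-$j$ test contains two rounds with $\|u_t-u_{t'}\|_{\mathcal X}>a\epsilon_j/4$.

**Step 3: Cost of an episode.** In phase $k$, the terms $\epsilon_i$ in (4) sum to at most
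$$
(k+1)n_k\epsilon_k+\sum_{j<k}\big(2^{1+j-k}n_k/n_j+C\iota\big)n_j\epsilon_j\le C\iota^2\epsilon_k^{-1-D}.
$$
Each $j$-stale round lies in a level-$j$ window that is completed and unstable, completed and exposed, or interrupted. At most one window per level is interrupted. By Step 2, the last two kinds contribute at most
$$
\sum_{j<k}C\iota2^{k-j}(k+1)n_j\epsilon_j\le C\iota^3\epsilon_k^{-1}\sum_{j<k}\epsilon_j^{-D}\le C\iota^3\epsilon_k^{-1-D}.
$$
Sum over the phases. Apart from the stale terms in completed unstable windows, an episode whose last phase is $k$ costs at most $C\iota^3\epsilon_k^{-1-D}$.

**Step 4: Summation.** Since $R_T\le CT$, we may assume $\epsilon\le a\epsilon_0/4$. Call $j$ *coarse* if $a\epsilon_j/4\ge\epsilon$, and *fine* otherwise.

The stale terms at fine levels total at most $CT\epsilon$. At a coarse level $j$, the completed unstable windows are disjoint, so there are at most $\Gamma(\epsilon)$ of them. Each contributes at most $C\iota n_j\epsilon_j$. Their total over coarse levels is at most $C\iota^2\Gamma(\epsilon)\epsilon^{-1-D}$.

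By Step 2, at most $1+\Gamma(\epsilon)$ episodes have a coarse last phase, and each costs at most $C\iota^3\epsilon^{-1-D}$. An episode with a fine last phase $k$ lasts at least $n_{k-1}\ge c\iota\epsilon_k^{-2-D}$ rounds, so it costs at most $C\iota^2\epsilon$ per round. This proves (2).

**Step 5: Additional queries.** Let $\rho(n)=n^{-1/(2+D)}+(V_T/n)^{1/(3+D)}$. Taking $\epsilon=\rho(T)$ in (2) gives $R_T\le C\iota^3T\rho(T)$. This implies (3) when $N<T$.

For $N\ge T$, the run on the queries has horizon $bT\ge(T+N)/4$ and variation $V_T$. With probability $1-\delta/2$, its regret $R'$ is at most $C\log^3(2(T+N)/\delta)\,bT\rho(bT)$.

Let $\Delta_t$ be the regret of $x_{t+1}$ measured against $u_t$. These variables are nonnegative and bounded, and their conditional means sum to at most $R'/b$. The martingale Chernoff bound gives $\sum_t\Delta_t\le2R'/b+C\log(2/\delta)$ with probability $1-\delta/2$. Finally, $R_T\le C+\sum_t\Delta_t+2L_fV_T$, which proves (3). ∎

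### A.2 Proof of Proposition 3.2, cases (a), (c), (d) and (e)

We use local polynomials, as is usual for smooth bandits [15]. Suppose that on each cube $Q$ of side $h\le1$, every response is within $Ch^\beta$ of a polynomial map of degree at most $\lfloor\beta\rfloor$.

Scalar polynomials of this degree, restricted to $S\cap Q$, form a space of dimension at most $p=\binom{d+\lfloor\beta\rfloor}{d}$. Choose interpolation nodes in $S\cap Q$ that maximize the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange functions are bounded by $1$ on $S\cap Q$. Interpolating $w$ therefore has error at most $pa\epsilon+(1+p)Ch^\beta$. Taking $a=1/(4p)$ and $h=c\epsilon^{1/\beta}$ proves refinability. It remains to check the approximation property in each case.

**Case (c).** Put $G=\nabla_yg$. Since $s-(d+m)/2=\kappa$, Sobolev extension and embedding bound $G$ in $C^\kappa$, with the stated convention for integers. Let $y=u(x)$ and $y'=u(x')$. Strong convexity and the two first-order optimality conditions give
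$$
\mu|y'-y|^2\le\langle G(x,y'),y'-y\rangle\le\langle G(x,y')-G(x',y'),y'-y\rangle .
$$
Thus $u$ is $C$-Lipschitz.

**Case (a).** Here $G(x,u(x))=0$. By the implicit function theorem, each derivative of $u$ of order $1\le k\le\lfloor\kappa\rfloor$ is a polynomial in $(\nabla_yG)^{-1}$ and the derivatives of $G$ of order at most $k$, evaluated at $(x,u(x))$. These factors are bounded and $(\kappa-\lfloor\kappa\rfloor)$-Hölder, because $\nabla_yG\succeq\mu I$ and $u$ is Lipschitz. Hence $u$ is bounded in $C^\kappa$, and Taylor's theorem applies.

**Case (d).** Since $s+1>d/2+1$, the Hilbert-valued Sobolev embedding shows that $x\mapsto g(x,\cdot)$ is bounded and Lipschitz in $L^2(\mathcal Y)$.

Let $\phi=g(x,\cdot)$ and $\phi'=g(x',\cdot)$ have minimizers $y,y'$, labeled so that $\phi(y)\le\phi'(y')$. Put $\Delta=|y-y'|$ and $\mathcal Y_\tau=(1-\tau)y+\tau\mathcal Y$. Convexity gives
$$
\operatorname{avg}_{\mathcal Y_\tau}\phi\le(1-\tau)\phi(y)+\tau\operatorname{avg}_{\mathcal Y}\phi .
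$$
With $\tau=1/2$, the $L^2$ bound yields $\phi(y)\ge-C$. Therefore $\operatorname{avg}_{\mathcal Y_\tau}\phi\le\phi(y)+C\tau$ for all $\tau\in(0,1]$.

Take $\tau=c\Delta^2$ with $c$ small. Every point of $\mathcal Y_\tau$ is then at distance at least $\Delta/2$ from $y'$, so $\phi'\ge\phi(y)+\mu\Delta^2/8$ there. It follows that $\operatorname{avg}_{\mathcal Y_\tau}(\phi'-\phi)\ge\mu\Delta^2/16$. By Cauchy–Schwarz,
$$
c\Delta^{m+2}\le\|\phi'-\phi\|_{L^2(\mathcal Y)}\le C|x-x'|.
$$

**Case (e).** The RKHS is $H^s(\mathcal X)$, with an equivalent norm. Extend $u$ to $\mathbb R^d$, discard its frequencies above $1/h$, and Taylor-expand the rest. The error is at most $C\int|\mathcal Fu(\zeta)|\min\{1,h|\zeta|\}^{\lfloor\nu\rfloor+1}d\zeta$. By Cauchy–Schwarz, this is at most $Ch^\nu\|u\|_{H^s}$. The common Hölder modulus follows from Sobolev embedding. ∎

### A.3 Proof of Proposition 3.2, case (b)

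The design comes from a covering by Macbeath regions. The size of such coverings and their link with Hilbert volume are known [16, 17, 18]. We prove the version we need. Let $\Phi(x)=(x,|x|^2)$.

**Lemma A.1.** *Let $S\subset\mathcal X$ be finite, $0<\theta\le1/2$ and $0<\eta\le1$. There is $Z\subset S$ with $|Z|\le C\theta^{-d-1}\eta^{-d/2}$ such that each $x\in S$ admits $z\in Z$ and probability measures $\lambda,\lambda'$ on $S$ for which the functionals*
$$
\omega(\phi)=\phi(x)-(1-\theta)\phi(z)-\theta\!\int\!\phi\,d\lambda,\qquad
\omega'(\phi)=\phi(z)-(1-\theta)\phi(x)-\theta\!\int\!\phi\,d\lambda'
$$
*satisfy $|\omega(\Phi)|\le\eta$ and $|\omega'(\Phi)|\le\eta$.*

*Proof.* **Step 1: Construction.** Put $n=d+1$. Let $K$ and $K'$ be the closed $\eta$- and $\eta/2$-neighborhoods of $\operatorname{conv}\Phi(S)\subset\mathbb R^n$. For $p\in K'$, set $\mathcal M_p=(K-p)\cap(p-K)$. Let $\tau=\theta/4$. If $q=p+\tau w$ with $w\in\mathcal M_p$, then
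$$
(1-\tau)\mathcal M_p\subset\mathcal M_q\subset(1+\tau)\mathcal M_p. \tag{5}
$$
The first inclusion follows from convexity. The second follows from $p\pm\frac v{1+\tau}=\frac{(q\pm v)+\tau(p-w)}{1+\tau}$.

Choose $Z\subset S$ maximal such that the sets $U_z=\Phi(z)+\tau\mathcal M_{\Phi(z)}$ are disjoint. They lie in $K'$. Each $U_x$, $x\in S$, meets some $U_z$, $z\in Z$. By (5), each of $\mathcal M_{\Phi(x)}$ and $\mathcal M_{\Phi(z)}$ is then contained in three times the other. Hence $\Phi(x)-\Phi(z)$ belongs to both $\theta\mathcal M_{\Phi(z)}$ and $\theta\mathcal M_{\Phi(x)}$. In particular $\Phi(x)\in(1-\theta)\Phi(z)+\theta K$, and likewise with $x,z$ exchanged. This provides $\lambda$ and $\lambda'$.

**Step 2: Reduction to an integral.** Let $P_q$ be the polar body of $K-q$. Then $\mathcal M_q^\circ=\operatorname{conv}(P_q\cup-P_q)\subset P_q-P_q$. We use two classical facts:

- the Rogers–Shephard inequality, $\operatorname{vol}(P-P)\le\binom{2n}{n}\operatorname{vol}P$ for convex bodies $P$;
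- the bound $\operatorname{vol}\mathcal M\cdot\operatorname{vol}\mathcal M^\circ\ge c_n$ for symmetric convex bodies, which follows from John's theorem.

With (5), they give $\operatorname{vol}P_q\ge c/\operatorname{vol}\mathcal M_{\Phi(z)}$ for $q\in U_z$.

Put $\Delta(q,v)=\max_{p\in K'}\langle p-q,v\rangle$. In polar coordinates, $\operatorname{vol}P_q=\frac1n\int_{|v|=1}(\Delta(q,v)+\eta/2)^{-n}dv$. Integrating over the disjoint sets $U_z$ and using homogeneity in $v$,
$$
c\tau^n|Z|\le\int_{K'}\operatorname{vol}P_q\,dq\le C\int_{K'}\int_{2\le|v|\le3}\big(\Delta(q,v)+\eta\big)^{-n}dv\,dq. \tag{6}
$$

**Step 3: The integral.** We claim that the part of this domain where $\Delta\le t$ has volume at most $Ct^{(n+1)/2}$. This is immediate for $t\ge1$.

For $t<1$, change variables to $(q,w)$ with $w=q+v$, which ranges over a bounded set. Fix $w$ and let $p$ be its projection onto $K'$. Then
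$$
t\ge\langle p-q,w-q\rangle=\langle p-q,w-p\rangle+|p-q|^2,
$$
and both terms are nonnegative. Thus $|p-q|\le\sqrt t$ and $|w-p|\ge1$. So $q$ lies in the intersection of a ball of radius $\sqrt t$ and a slab of width at most $t$, both determined by $w$. This proves the claim.

A dyadic decomposition now bounds (6) by $C\sum_{i\ge0}(2^i\eta)^{-(n-1)/2}\le C\eta^{-d/2}$. ∎

We turn to case (b). For $\epsilon$ above any fixed positive constant, case (c) already gives a design of bounded size. We may therefore assume that $\epsilon$ is small. The constants in Steps 1–3 do not depend on $\theta,\epsilon,S$ or $u$.

**Step 1: Grouping by nearly active constraints.** Let $L$ be a Lipschitz constant for all $c_j$ on the unit neighborhood of $\mathcal Y$. Partition $S$ into groups $S_J$ according to the value of
$$
J(x)=\{j:c_j(\hat u(x))\ge-L\epsilon\}.
$$
Fix a nonempty group and a response with $\|u-\hat u\|_S\le\epsilon$. On $S_J$, the constraints outside $J$ are inactive at $u$, while $-2L\epsilon\le c_j(u)\le0$ for $j\in J$.

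By compactness, for small $\epsilon$ the functions $c_j$, $j\in J$, have a common zero in $\mathcal Y$. In the affine case, let $I\subset J$ be maximal with independent gradients. The common zero makes every $c_j$, $j\in J$, a linear combination of the $c_i$, $i\in I$. In the other case, let $I=J$.

Write $\mathbf c=(c_i)_{i\in I}$. In both cases, compactness shows that for small $\epsilon$ the Jacobian $\nabla\mathbf c(u(\xi))$ has full row rank on $S_J$, with singular values uniformly bounded below. If $J$ is empty, all constraint terms below are absent.

For $\xi\in S_J$, take KKT multipliers $\alpha_j(\xi)\ge0$, and define $\ell(\xi)\in\mathbb R^I$ by $\sum_{j\in J}\alpha_j(\xi)c_j=\langle\ell(\xi),\mathbf c\rangle$. This function of $y$ is convex. Put $p(\xi)=\mathbf c(u(\xi))$. For all $\xi,\xi'\in S_J$,
$$
G(\xi,u(\xi))+\nabla\mathbf c(u(\xi))^\top\ell(\xi)=0,\qquad|p(\xi)|\le C\epsilon, \tag{7}
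$$
$$
\langle\ell(\xi),p(\xi')\rangle\le0,\qquad\langle\ell(\xi),p(\xi)\rangle=0. \tag{8}
$$
Solving (7) for $\ell$ shows that it is bounded and Lipschitz on $S_J$, since $u$ is Lipschitz.

**Step 2: Linearization.** Apply Lemma A.1 to $S_J$ with $\eta=(\theta\epsilon)^{2/\beta}$. Fix $x\in S_J$ and its associated $z,\lambda,\lambda'$. Squared distances to a point are affine functions of $\Phi$. Applying $\omega$ to $|\cdot-x|^2$ and $\omega'$ to $|\cdot-z|^2$ therefore gives
$$
|x-z|^2+\theta\int|\xi-z|^2\,d(\lambda+\lambda')(\xi)\le C\eta .
$$
Suppose that $\phi(\xi)$ equals an affine function of bounded slope plus $\mathcal O(|\xi-z|^\beta)$. Since $\beta\le2$, Jensen's inequality shows that $\omega(\phi)$ and $\omega'(\phi)$ are $\mathcal O(\eta^{\beta/2})=\mathcal O(\theta\epsilon)$.

Set
$$
A=\nabla\mathbf c(u(z)),\qquad H=\nabla^2_{yy}g(z,u(z))+\nabla^2\langle\ell(z),\mathbf c\rangle(u(z))\succeq\mu I .
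$$
Taylor expansion of (7) at $z$ shows that $Hu+A^\top\ell$ is such a function $\phi$. Expanding $\mathbf c$ shows the same for $Au-p$. Let $v=\omega(u)$, $r=\omega(\ell)$, $v'=\omega'(u)$ and $r'=\omega'(\ell)$. Using $|p|\le C\epsilon$, we obtain
$$
\begin{aligned}
Hv+A^\top r&=\mathcal O(\theta\epsilon),&\qquad Av&=p(x)-p(z)+\mathcal O(\theta\epsilon),\\
Hv'+A^\top r'&=\mathcal O(\theta\epsilon),&\qquad Av'&=p(z)-p(x)+\mathcal O(\theta\epsilon).
\end{aligned}
$$
The matrix $\begin{pmatrix}H&A^\top\\A&0\end{pmatrix}$ has a uniformly bounded inverse, because $H$ and $AH^{-1}A^\top$ are bounded and uniformly positive definite. The first line gives $|v|+|r|\le C\epsilon$. The sum of the two lines gives $|r+r'|\le C\theta\epsilon$.

**Step 3: Complementary slackness.** By (8), $\langle r,p(x)\rangle\ge0$ and $\langle r',p(z)\rangle\ge0$. Consequently,
$$
\begin{aligned}
\mu|v|^2\le\langle Hv,v\rangle&=-\langle r,p(x)-p(z)\rangle+\mathcal O(\theta\epsilon^2)\\
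&=-\langle r,p(x)\rangle-\langle r',p(z)\rangle+\mathcal O(\theta\epsilon^2)\le C\theta\epsilon^2 .
\end{aligned}
$$

**Step 4: The estimator.** Define
$$
E[w](x)=(1-\theta)w(z)+\theta\int\hat u\,d\lambda .
$$
Neither this rule nor the design depends on $u$. The error at $x$ is at most $|v|+a\epsilon+\theta\epsilon\le(C\sqrt\theta+a+\theta)\epsilon$. This is at most $\epsilon/2$ when $a\le1/4$ and $\theta$ is a small constant. The number of groups is bounded, so the union of their designs has at most $C\eta^{-d/2}\le C'\epsilon^{-d/\beta}$ points. ∎

### A.4 Proof of Theorem 3.4

After an affine change of $x$, assume $[0,1]^d\subset\mathcal X$. Let $D=d/\beta$. A *hard family of height $\epsilon$* consists of a map $u^0$ with $\langle e,u^0\rangle$ constant, admissible responses $u^1,\dots,u^K$, and disjoint sets $B_1,\dots,B_K$, such that $K\ge\max\{2,c\epsilon^{-D}\}$ and
$$
u^i=u^0\text{ outside }B_i,\qquad\|u^i-u^0\|_{\mathcal X}\le\epsilon,\qquad\max_x\langle e,u^i(x)-u^0(x)\rangle\ge c\epsilon .
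$$
We show that such families, for all small $\epsilon$, imply the theorem, and then construct them. By adjusting $c$, it suffices to construct them along a geometric sequence of heights.

**Step 1: Reduction.** We adapt the arguments of [3, 4, 5] to a global query budget. Put $n=T+N$. Split the horizon into $P\le T$ blocks, each of length at least $T/(2P)$. In each block, use $u^i$ for an independent uniform index $i\in\{1,\dots,K\}$. The variation is at most $2\epsilon(P-1)$, and every action outside $B_i$ has regret at least $c\epsilon$.

Fix a block and condition on the preceding history. Modify the learner by replacing with zero all observations of the block after the first $q=\lfloor8n/P\rfloor$. Let $\mathbb P_i$ be the law of the modified run under $u^i$, and let $F_i$ be the fraction of the block's actions that lie in $B_i$.

The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le q\epsilon^2/(2\sigma^2)$. By Pinsker's and Jensen's inequalities,
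$$
\frac1K\sum_i\mathbb E_iF_i\le\frac1K+\sqrt{\frac{q\epsilon^2}{4\sigma^2K}}\le\frac58,
$$
provided that $n\epsilon^{2+D}\le c_1P$ for a small constant $c_1$.

The original and modified runs agree unless the block has more than $q$ observations. On every run, at most $P/8$ blocks do. The expected fractions of actions outside the correct set thus sum to at least $3P/8-P/8$. Hence $\mathbb ER_T\ge cT\epsilon$.

For a small constant $c_2$, the four terms of $\Psi_\beta$ are obtained as follows. The last two choices are needed only if $V>0$.

- Take $P=1$ and $\epsilon=c_2$. The first action precedes all observations, so its expected regret is at least $c$.
- Take $P=1$ and $\epsilon=c_2n^{-1/(2+D)}$. The proviso holds, which gives $cTn^{-1/(2+D)}$.
- Take $P=T$ and $\epsilon=c_2V/T$. Each action is independent of the current index, which gives $cV$ without the proviso.
- Take $\epsilon=c_2(V/n)^{1/(3+D)}$ and $P=1+\lfloor V/(2\epsilon)\rfloor$. If $P\le T$, the proviso holds and gives $cT\epsilon$. Otherwise $V\ge2T\epsilon$, and the preceding choice suffices.

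The variation is at most $V$ in each case, and the largest of the four bounds is at least $c\Psi_\beta$.

**Step 2: Interior responses.** Divide $[0,1]^d$ into cubes of side $h$ with centers $z_i$. Let $B_i$ be the open ball of radius $h/2$ around $z_i$. Fix $\bar y\in\operatorname{int}\mathcal Y$ and a unit vector $e$.

Let $\phi$ be smooth and supported in $\{|x|<1/2\}$, with $0\le\phi\le1=\phi(0)$. Let $\chi$ be smooth and compactly supported, with $\chi(y)=\langle e,y\rangle$ for $|y|\le1$. For $\epsilon=c_3h^\kappa$ with $c_3$ small, set
$$
g^i(x,y)=\mu|y-\bar y|^2-2\mu\epsilon h\,\phi\Big(\frac{x-z_i}h\Big)\chi\Big(\frac{y-\bar y}h\Big).
$$
The second term has $y$-Hessian of norm at most $C\mu\epsilon/h\le\mu$. Its $H^{s+1}$ norm is at most $C\mu\epsilon h^{(d+m)/2-s}=C\mu c_3$. So Assumption 3.1 holds.

The $y$-gradient vanishes at $u^i(x)=\bar y+\epsilon\phi((x-z_i)/h)e$, which is interior for small $h$. With $u^0=\bar y$, this is a hard family for $\beta=\kappa$. It proves (a), and (b) when $\kappa<2$.

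**Step 3: An active constraint.** Let $\bar y$ be a boundary point nearest to some interior point $y_0$, and put $e=(y_0-\bar y)/|y_0-\bar y|$. A supporting hyperplane at $\bar y$ also supports the inscribed ball around $y_0$, so $-e$ is an outer normal at $\bar y$. For small $\epsilon=h^2/4$, the polynomial
$$
g^i(x,y)=\mu\big|y-\bar y-(\epsilon-|x-z_i|^2)e\big|^2
$$
has response $u^i(x)=\bar y+(\epsilon-|x-z_i|^2)_+e$. This is a hard family for $\beta=2$, which completes (b).

**Step 4: A body with the Lipschitz rate.** It suffices to treat $m=2d+4$. For larger $m$, take the product with a unit cube and pad all vectors with zeros.

We encode all scales in one body. For $i=(l,\mathbf k)$ with $l\ge1$ and $\mathbf k\in\{0,\dots,4^l-1\}^d$, define
$$
z_i=4^{-l}\big(\mathbf k+\tfrac12\mathbf 1\big),\qquad\eta_i=4^{-l-1},\qquad\vartheta_i=2^{-l}(\mathbf k\bmod2^l,\,1)\in[0,1]^{d+1}.
$$
For $i\ne j$,
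$$
|\vartheta_i-\vartheta_j|^2+\tfrac12|z_i-z_j|^2\ge\eta_j. \tag{9}
$$
Indeed, at different levels the last coordinates of $\vartheta_i,\vartheta_j$ differ by at least $\sqrt{\eta_j}$. At a common level $l$, either $|\vartheta_i-\vartheta_j|\ge2^{-l}$, or the indices are congruent modulo $2^l$ and $|z_i-z_j|\ge2^{-l}$.

Let $v_i=(1,\vartheta_i,|\vartheta_i|^2)$. In $\mathbb R^{d+1}\times\mathbb R^{d+3}$, put
$$
u^0(x)=\big(x,\tfrac12|x|^2;\,0\big),\qquad p_i=u^0(z_i)+\eta_i(0;v_i),\qquad e=(0;\,1,0,\dots,0).
$$
Let $\mathcal Y$ be the closed convex hull of $u^0(\mathcal X)$ and all the $p_i$. It is compact. The set $u^0(\mathcal X)$ affinely spans the first factor. The $v_i$ span the second factor, as one sees from $\mathbf k=0$ at three levels and the unit vectors $\mathbf k$ at level one. So $\mathcal Y$ has nonempty interior.

Define $\mathbf n_j(x)=\big(x,-1;\,-|\vartheta_j|^2-|x-z_j|^2,\,2\vartheta_j,\,-1\big)$. Direct computation gives
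$$
\begin{aligned}
\langle\mathbf n_j(x),u^0(x')-u^0(x)\rangle&=-\tfrac12|x-x'|^2,\\
\langle\mathbf n_j(x),p_i-u^0(x)\rangle&=-\tfrac12|x-z_i|^2-\eta_i\big(|\vartheta_i-\vartheta_j|^2+|x-z_j|^2\big).
\end{aligned} \tag{10}
$$
Thus $\mathbf n_j(x)$ is an outer normal to $\mathcal Y$ at $u^0(x)$. Take
$$
g^j(x,y)=\mu\big|y-u^0(x)-\mathbf n_j(x)-\eta_je\big|^2,
$$
a polynomial of degree four with bounded coefficients. Its response $u^j(x)$ is the projection of $u^0(x)+\mathbf n_j(x)+\eta_je$ onto $\mathcal Y$. Projections are nonexpansive, so $\|u^j-u^0\|_{\mathcal X}\le\eta_j$.

Replacing $\mathbf n_j$ by $\mathbf n_j+\eta_je$ leaves the first line of (10) unchanged and adds $\eta_i\eta_j$ to the second. For $i\ne j$, the result remains nonpositive by (9), since $\eta_i\le1/2$ and $|x-z_i|^2+|x-z_j|^2\ge\frac12|z_i-z_j|^2$. For $i=j$, it is nonpositive when $|x-z_j|\ge2\eta_j$. Hence $u^j=u^0$ outside the open ball $B_j$ of radius $2\eta_j$ around $z_j$.

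Finally, $u^j(z_j)$ maximizes over $\mathcal Y$ the function
$$
W(y)=\big\langle\mathbf n_j(z_j)+\eta_je,\,y-u^0(z_j)\big\rangle-\tfrac12|y-u^0(z_j)|^2 .
$$
By (10), $W(y)\le\eta_j\langle e,y\rangle$ on $\mathcal Y$. The point $u^0(z_j)+(p_j-u^0(z_j))/|v_j|^2$ belongs to $\mathcal Y$, and $W$ equals $\eta_j^2/(2|v_j|^2)$ there. Therefore $\langle e,u^j(z_j)\rangle\ge c\eta_j$, while $\langle e,u^0\rangle=0$.

At each level $l$, the $4^{ld}$ balls $B_j$ are disjoint. The corresponding responses form a hard family of height $4^{-l-1}$ for $\beta=1$. This proves (c). ∎
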